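# SP2 Beyond Quadratics: An Optimal Second Order Stochastic Polyak Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SP2 method of Li, Swartworth, Takáč, Needell and Gower projects onto the roots of the quadratic model of a sampled loss. On interpolating sums of convex quadratics it converges at a linear rate $\rho$ that depends only on the ranges of the Hessians. We show that SP2 can be repelled by the solution once the losses are convex but not quadratic. We then give a correction, SP2C, which recovers the rate $\rho$ globally for star-convex losses with Lipschitz Hessians, and locally without any convexity. Under a growth condition, SP2C reaches relative error $\varepsilon$ after $O\big((\chi^{2/3}+\log(1/\varepsilon))/(1-\rho)\big)$ samples, where $\chi$ measures the distance from being quadratic. This bound does not involve the largest Hessian eigenvalue. For $\rho\ge1/2$ we prove it is optimal among all methods that query each sample a bounded number of times. We also give a variant that uses only Hessian-vector products.

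## 1 Introduction

We study the training problem

$$\min_{w\in\mathbb R^d}\ f(w):=\frac1n\sum_{i=1}^n f_i(w)$$

for a model that fits every data point. The following assumption is in force throughout.

**Assumption 1.1.** The losses $f_i$ are non-negative and vanish at a common point $w^*$. They are twice differentiable, and $\|\nabla^2f_i(u)-\nabla^2f_i(v)\|\le M\|u-v\|$ for some $M>0$ and all $u,v$.

At iteration $t$ an index $i$ is drawn uniformly, independently of the past. Write $g=\nabla f_i(w^t)$, $\mathbf Q=\nabla^2f_i(w^t)$ and

$$q(h)=f_i(w^t)+\langle g,h\rangle+\tfrac12\langle \mathbf Qh,h\rangle .$$

The stochastic Polyak method SP [2, 3] moves to the nearest root of the affine part of $q$. The SP2 method of Li et al. [1] moves to the nearest root of $q$ itself:

$$w^{t+1}=w^t+h,\qquad h\in\operatorname{argmin}\{\|h\| : q(h)=0\}. \tag{1}$$

To state its guarantee, let

$$\mathbf H_i=\nabla^2f_i(w^*),\qquad \mathbf P_i=\mathbf H_i\mathbf H_i^+,\qquad \rho=\lambda_{\max}\Big(\mathbf I-\frac1n\sum_{i=1}^n\mathbf P_i\Big).$$

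Thus $\mathbf P_i$ is the orthogonal projector onto the range of $\mathbf H_i$, and $\rho<1$ exactly when $\nabla^2f(w^*)$ is invertible. The main result of [1], Proposition 4.1, says that *if every $f_i$ is a convex quadratic*, then

$$\mathbb E\|w^t-w^*\|^2\le\rho^t\,\|w^0-w^*\|^2. \tag{2}$$

The appeal of (2) is that the eigenvalues of the $\mathbf H_i$ play no role. However, on a quadratic the model $q$ is exact, so (2) says nothing about the effect of model error.

Here we remove the restriction to quadratics. This requires changing the method, because SP2 itself can fail on two convex losses in the plane (Proposition 3.1). Our method SP2C reduces to SP2 on quadratics when $M$ is set to zero, and it has the following guarantees.

- For star-convex losses it attains the rate $\rho$ from every starting point (Theorem 4.3).
- Its sample complexity under a growth condition is minimax optimal for $\rho\ge 1/2$ (Corollary 5.2).
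- For non-convex $C^3$ losses whose average has quadratic growth, it attains the corresponding rate locally, even if the minimizers are not isolated (Theorem 4.5).
- A variant comes within a constant factor of the gap $1-\rho$ using $O(\sqrt\kappa)$ Hessian-vector products per step, where $\kappa$ bounds the condition numbers of the individual losses (Theorem 4.4).

Section 2 reviews earlier work. Section 3 contains the counterexample and the new methods, Section 4 their convergence theory, and Section 5 the lower bound. Proofs are in the appendices.

## 2 Related Work

On quadratics, SP2 is a random projection method, and (2) has the form of the sketch-and-project rate [5]. Beyond quadratics, the linear rates for SP on smooth losses [2, 4] deteriorate with the gradient Lipschitz constant. Stochastic proximal point methods can behave like random projections [6, 7], but they solve a full subproblem in $f_i$ at every step.

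We know of no extension of (2) beyond quadratics. The SANIA framework [8] relates the projection (1) to regularized Newton steps. Richtárik et al. [9] note that SP2 has a theory only for quadratics, that it can be unstable in practice, and that its constraint need not localize the solution. Their own methods are deterministic and need a user-supplied lower bound on the curvature.

Other stochastic second order methods work under different conditions. The subsampled Newton rates under interpolation in [10] depend on condition numbers, and the method in [11] uses exact gradients. The recent complexity results [12, 13, 14] concern convex problems without interpolation. For SGD, Kassing and Kruse [15] show that the quadratic rate persists under a local Polyak–Łojasiewicz inequality. Theorem 4.5 is an analogue for the rate (2).

Our method combines several known ideas. Bounding the model error by a cubic term goes back to Nesterov and Polyak [16]. Building a separating half-space at a trial point is due to Solodov and Svaiter [17]. Monteiro and Svaiter [18] used a Newton step for the trial point, and obtained the exponent $2/3$ for variational inequalities. A normalized step that lowers the squared distance by the squared radius appears in the ball-proximal method [19], which minimizes the loss exactly over a ball. Lanczos solvers for trust-region problems are from [20]. What we add is a rule for the radius, based on the known optimal value, under which a single Hessian certifies this decrease.

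Our lower bound uses the maximum-of-pieces construction of Nemirovsky and Yudin [21], with hidden random directions as in [22]. Lower bounds for interpolation problems in other settings appear in [23]. For a single strongly convex function the optimal second order exponent is $2/7$, up to logarithms [24]. We show that it is $2/3$ for sampled losses with quadratic growth.

## 3 The SP2C Method

### 3.1 SP2: Failure on Convex Losses

One might expect (2) to hold approximately near $w^*$, where the losses are nearly quadratic. It does not.

**Proposition 3.1.** There are two convex losses on $\mathbb R^2$ with $w^*=0$ and $\rho=1/2$, satisfying Assumptions 1.1, 4.1 and 4.2, and a neighbourhood $U$ of $0$ on which (1) is always feasible, such that the following hold for every choice of minimizers in (1).

1. If $w^0\in U$ and $w^0_1+w^0_2>0$, then SP2 leaves $U$ almost surely.
2. From any starting point, the probability that SP2 converges to $w^*$ without landing exactly on it is zero.

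The reason is that at distance $D$ from the solution, $q$ has an error of order $D^3$ and a slope of order $D^2$ along the kernel of $\mathbf H_i$. Insisting on $q=0$ can then force a sideways move of order $D$.

### 3.2 SP2C: Cubic Slack and a Second Linearization

We therefore only ask $q$ to fall to the level of its own error. The first half of the step is

$$(h,r)\in\operatorname{argmin}\{\,r\ :\ \|h\|\le r,\ \ q(h)\le Mr^3\,\},\qquad y=w^t+h. \tag{3}$$

The minimum of $q$ over the ball of radius $r$ is continuous and non-increasing in $r$, so it equals $Mr^3$ at exactly one radius. Hence (3) is always solvable. It amounts to a trust-region problem and a scalar search. The second half of the step is

$$w^{t+1}=w^t-r\,\frac{\nabla f_i(y)}{\|\nabla f_i(y)\|}, \tag{4}$$

with $w^{t+1}=y$ if $\nabla f_i(y)=0$. We call (3)–(4) the SP2C method. For convex quadratic losses and $M=0$, problem (3) is (1) and $\nabla f_i(y)=0$, so SP2C is SP2.

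### 3.3 SP2C⁺: Using Only Hessian-Vector Products

Fix $k\ge1$ and let $\mathcal K=\operatorname{span}\{g,\mathbf Qg,\dots,\mathbf Q^kg\}$. With $k+1$ Hessian-vector products, the Lanczos process gives a basis of $\mathcal K$ and the action of $\mathbf Q$ on it. Let $\mathbf T:\mathcal K\to\mathcal K$ be $\mathbf Q$ followed by orthogonal projection onto $\mathcal K$. Put $\tau=4\|\mathbf T\|/k^2$ and solve

$$(h,r)\in\operatorname{argmin}\{\,r\ :\ h\in\mathcal K,\ \ \|h\|\le r,\ \ q(h)\le Mr^3+\tau r^2\,\}. \tag{5}$$

As before, $h$ minimizes $q$ over the ball of radius $r$ in $\mathcal K$, and $q(h)=Mr^3+\tau r^2$. By the trust-region optimality conditions [25], there is $\lambda\ge0$ with

$$(\mathbf T+\lambda\mathbf I)h=-g,\qquad \mathbf T+\lambda\mathbf I\succeq0,\qquad\lambda(r-\|h\|)=0. \tag{6}$$

If $g=0$ we take $\tau=\lambda=0$. Now let

$$\tilde h\in\operatorname{argmin}\{\|g+(\mathbf Q+\lambda\mathbf I)u\|:u\in\mathcal K,\ \|u\|\le r\},\qquad y=w^t+\tilde h, \tag{7}$$

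and apply (4). We call this method SP2C⁺. Its two subproblems have dimension at most $k+1$.

The next lemma covers both methods, with $\tau=0$ for SP2C. Let $\ell(z)=f_i(y)+\langle\nabla f_i(y),z-y\rangle$ be the linearization of the loss at $y$.

**Lemma 3.2.** Each step of SP2C or SP2C⁺ satisfies:

- (a) $Mr^3\le f_i(w^t)$, and the vectors $h$, $y-w^t$ and $w^{t+1}-w^t$ have norm at most $r$.
- (b) $f_i(w^t+h)\le\frac76Mr^3+\tau r^2$.
- (c) $\ell(w^t)\ge r\|\nabla f_i(y)\|+\frac16Mr^3$.
- (d) If $r=0$ or $\ell(z)<\frac16Mr^3$, then $\|w^{t+1}-z\|^2\le\|w^t-z\|^2-r^2$.

No convexity is needed here. By (c), the update (4) is a shortened Polyak projection onto the half-space $\{\ell\le0\}$. By (b), the radius cannot be small unless a nearby point has small loss.

## 4 Convergence Theory

Fix $R\ge\|w^0-w^*\|$. We use the following two conditions.

**Assumption 4.1 (Star-convexity).** $f_i(w)\le\langle\nabla f_i(w),w-w^*\rangle$ for all $i$ and $w$.

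**Assumption 4.2 (Growth).** There are $\mu_i>0$ such that $f_i(w)\ge\frac{\mu_i}2\|\mathbf P_i(w-w^*)\|^2$ whenever $\|w-w^*\|\le2R$. We set $\mu=\min_i\mu_i$ and $\chi=MR/\mu$.

Convex quadratics satisfy both. So do the losses $\langle\mathbf A_iv,v\rangle+\|v\|^3\omega_i(v/\|v\|)$, where $v=w-w^*$, $\mathbf A_i\succeq0$ and $\omega_i\ge0$ is smooth on the sphere. These are generally non-convex.

**Theorem 4.3.** Under Assumption 4.1, the distance $\|w^t-w^*\|$ never increases along SP2C, and

$$\limsup_{t\to\infty}\big(\mathbb E\|w^t-w^*\|^2\big)^{1/t}\le\rho. \tag{8}$$

If Assumption 4.2 also holds, then for every $\delta\in(0,1)$ and $t\ge0$,

$$\mathbb E\|w^t-w^*\|^2\le\delta^{-J}\big(\rho+\delta(1-\rho)\big)^t\|w^0-w^*\|^2,\qquad J=\big\lfloor23(\chi/\delta^2)^{2/3}\big\rfloor. \tag{9}$$

Two choices of $\delta$ are instructive. If $\chi<1/121$, then $\delta=11\sqrt\chi$ gives $J=0$ and the rate $\rho+11\sqrt\chi\,(1-\rho)$. For quadratics every $M>0$ is admissible, and this bound tends to (2) as $M\to0$. For arbitrary $\chi$, the choice $\delta=1/2$ gives $\mathbb E\|w^t-w^*\|^2\le\varepsilon R^2$ as soon as

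$$t\ \ge\ \frac2{1-\rho}\Big(41\chi^{2/3}+\log\frac1\varepsilon\Big). \tag{10}$$

Leaving the quadratic class therefore costs only an additive term. None of these bounds involves an upper bound on the Hessians.

The constant $M$ need not be known for Theorem 4.3. Start with a guess $M_0>0$. Whenever (b) or (c) of Lemma 3.2 fails for the current guess, double it and repeat the step with the same Hessian. Both tests pass once the guess is at least $M$, and the proof uses the step only through these tests and (4). The theorem then holds with $\max\{M_0,2M\}$ in place of $M$.

Next we limit the number of Hessian-vector products.

**Theorem 4.4.** Let Assumptions 4.1 and 4.2 hold. Suppose $\|\nabla^2f_i(w)\|\le L_i$ for $\|w-w^*\|\le R$, and let $\kappa_i=L_i/\mu_i$. Then SP2C⁺ satisfies (9) with $\rho$ replaced by

$$\rho_k=\lambda_{\max}\Big(\mathbf I-\frac1n\sum_{i=1}^n\frac{\mathbf P_i}{(1+3\sqrt{\kappa_i}/k)^2}\Big).$$

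In particular, $k\ge\max_i\sqrt{\kappa_i}$ gives $1-\rho_k\ge(1-\rho)/16$.

For comparison, Proposition 4.2 of [1] gives the Hessian-vector method SP2⁺ the rate $\big(1-\frac1{2n}\sum_i\lambda_{\min}(\mathbf H_i)/\lambda_{\max}(\mathbf H_i)\big)^2$ on quadratics. That rate equals one when all $\mathbf H_i$ are singular, whereas $\rho_k<1$ whenever $\rho<1$. When all $\mathbf H_i$ are invertible, its gap to one is at most $\frac1n\sum_i1/\kappa_i$, whereas $1-\rho_k\ge\frac1{16n}\sum_i\min\{1,k^2/\kappa_i\}$.

Finally we drop convexity and allow non-isolated solutions. Let $S=\{w:f(w)=0\}$.

**Theorem 4.5.** Suppose that near $w^*$ the losses are $C^3$ and $f(w)\ge c\operatorname{dist}(w,S)^2$ for some $c>0$. Suppose also that $\nabla^2f(w^*)\ne0$, and let $1-\rho_+$ be the smallest non-zero eigenvalue of $\frac1n\sum_i\mathbf P_i$.

For every $\bar\rho\in(\rho_+,1)$ there is $\Delta>0$ with the following property. Let $\|w^0-w^*\|\le\Delta/2$, and let $E$ be the event that all iterates of SP2C stay within distance $\Delta$ of $w^*$. Then

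$$\mathbb P(E)\ge1-\frac{2\operatorname{dist}(w^0,S)}{\Delta(1-\sqrt{\bar\rho})},\qquad\mathbb E\big[\mathbf 1_E\operatorname{dist}(w^t,S)^2\big]\le\bar\rho^{\,t}\operatorname{dist}(w^0,S)^2,$$

and on $E$ the iterates converge almost surely to a point of $S$.

The same holds for SP2C⁺ with each non-zero $\mathbf P_i$ weighted by $(1+3\sqrt{\kappa_i}/k)^{-2}$, where $\kappa_i$ is now the ratio of the largest to the smallest non-zero eigenvalue of $\mathbf H_i$.

We have $\rho_+=\rho$ whenever $\rho<1$. The growth condition concerns only the average $f$, and is equivalent to a local Polyak–Łojasiewicz inequality [26]. The individual losses may have degenerate zeros.

## 5 A Matching Lower Bound

An *$m$-query method* starts at $w^0=0$ and runs for $T$ rounds. In each round it receives a uniformly random index $i$ and evaluates $(f_i,\nabla f_i,\nabla^2f_i)$ at $m$ adaptively chosen points. It then outputs a point $\hat w$. It may be randomized, have unlimited memory, and know $M,\mu,R$ and $\rho$. Both SP2C and SP2C⁺ are 2-query methods.

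**Theorem 5.1.** For every $m\ge1$ there is $c_m>0$ with the following property. Let $M,\mu,R>0$ and let $\rho\in[0,1)$ be rational. There are $n$ and $d$ such that, for every $T$ and every $m$-query method, some convex losses satisfy Assumptions 1.1, 4.1 and 4.2 with these constants, and

$$\mathbb E\|\hat w-w^*\|^2\ \ge\ \frac{R^2}{16}\,\mathbb P\big(B_T\le c_m\chi^{2/3}\big),\qquad B_T\sim\operatorname{Binomial}(T,1-\rho).$$

The right-hand side is at least $\rho^TR^2/16$, so the rate $\rho$ cannot be improved in the worst case. The additive term in (10) is also necessary.

**Corollary 5.2.** Fix $m\ge2$, and let $\rho\in[1/2,1)$ be rational and $\varepsilon\le1/32$. The number of rounds that the best $m$-query method needs to guarantee $\mathbb E\|\hat w-w^*\|^2\le\varepsilon R^2$ under Assumptions 1.1, 4.1 and 4.2 is

$$\Theta\Big(\frac{\chi^{2/3}+\log(1/\varepsilon)}{1-\rho}\Big),$$

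with constants depending only on $m$. It is attained by SP2C, and the lower bound already holds for convex losses.

## 6 Conclusion

The rate $\rho$ of SP2 extends well beyond quadratics, provided the quadratic equation is solved only up to its own error and the step is certified by a second linearization. The resulting method has optimal sample complexity for $\rho\ge1/2$.

Our results have limits. The guarantee without star-convexity is local, the lower bound uses large $n$ and $d$, and we have not tested the methods numerically. It would be interesting to extend the analysis to the slack formulations of [1], which do not assume interpolation.

## A Auxiliary Results

### A.1 Taylor Bounds

Write $w=w^t$. Assumption 1.1 gives the standard bounds

$$|f_i(w+u)-q(u)|\le\tfrac M6\|u\|^3,\qquad\|\nabla f_i(w+u)-\nabla q(u)\|\le\tfrac M2\|u\|^2. \tag{11}$$

The function $\varphi(s)=f_i(w+su)-q(su)$ has $\varphi(0)=0$ and $|\varphi''(s)|\le Ms\|u\|^3$ for $s\ge0$. Since $\varphi'(1)-\varphi(1)=\int_0^1s\varphi''(s)\,ds$, we also have

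$$f_i(w+u)-\langle\nabla f_i(w+u),u\rangle\ \ge\ q(u)-\langle\nabla q(u),u\rangle-\tfrac M3\|u\|^3. \tag{12}$$

### A.2 A Smooth Maximum

Fix a convex $C^\infty$ function $\phi$ with $\phi(s)=0$ for $s\le0$ and $\phi(s)=s-\frac12$ for $s\ge1$. One is obtained by integrating a symmetric probability density on $[0,1]$, smooth on $\mathbb R$, twice. Define

$$a\sqcup b=b+\phi(a-b).$$

Since $0\le\phi'\le1$, this function is convex and non-decreasing in each argument, so it preserves convexity. Its derivatives of every positive order are bounded. Moreover,

$$b\le a\sqcup b\le\max\{a,b\},\qquad a\sqcup b=\begin{cases}b&\text{if }a\le b,\\ a-\frac12&\text{if }a\ge b+1.\end{cases}$$

### A.3 A Stochastic Recursion

**Lemma A.1.** Let $b>0$ and $\sigma\in[0,1]$. Let $u_t\ge0$ be adapted to a filtration $(\mathcal F_t)$, with $u_0$ deterministic. Suppose the random variables $r_t\ge0$ and $x_t\in[0,1]$ satisfy

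$$u_{t+1}\le u_t-r_t^2,\qquad x_t\sqrt{u_t}\le r_t+\sqrt b\,r_t^{3/2},\qquad\mathbb E[x_t^2\mid\mathcal F_t]\ge\sigma .$$

Then for every $\delta\in(0,1)$,

$$\mathbb E u_t\le\delta^{-J}(1-\sigma+\delta\sigma)^tu_0,\qquad J=\big\lfloor3(9b\sqrt{u_0}/\delta^2)^{2/3}\big\rfloor .$$

*Proof.* Replacing $(u_t,r_t)$ by $(b^2u_t,br_t)$, we may assume $b=1$. The function

$$\Gamma(v)=(v^{1/2}+v^{3/4})^2=v+2v^{5/4}+v^{3/2}$$

is convex on $[0,\infty)$, with $\Gamma(0)=0$ and $\Gamma'\ge1$. Its inverse $\gamma$ is therefore concave, with $\gamma(0)=0$ and $0<\gamma'\le1$. So $\psi(u)=u-\gamma(u)$ is convex and non-decreasing, and $0\le\psi(u)\le u$.

The second hypothesis and concavity give $r_t^2\ge\gamma(x_t^2u_t)\ge x_t^2\gamma(u_t)$. Hence

$$u_{t+1}\le(1-x_t^2)u_t+x_t^2\psi(u_t).$$

If $V$ is convex and non-decreasing, then $V\circ\psi\le V$, and so

$$\mathbb E[V(u_{t+1})\mid\mathcal F_t]\le(1-\sigma)V(u_t)+\sigma V(\psi(u_t)).$$

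The right-hand side is again a convex non-decreasing function of $u_t$. Iterating backwards from $V(u)=u$ gives

$$\mathbb Eu_t\le\sum_{j=0}^t\binom tj\sigma^j(1-\sigma)^{t-j}\,\psi^{\circ j}(u_0). \tag{13}$$

It remains to bound the deterministic orbit $\psi^{\circ j}(u_0)$. Call $u>0$ *slow* if $\psi(u)>\delta u$. With $v=\gamma(u)$,

$$\psi(u)/u=1-(1+v^{1/4})^{-2}\le2v^{1/4}.$$

At a slow point we thus have $v^{-1/4}<2/\delta$, and so $u=v^{3/2}(1+v^{-1/4})^2\le v^{3/2}(3/\delta)^2$. By concavity of the cube root,

$$u^{1/3}-\psi(u)^{1/3}\ \ge\ \frac v{3u^{2/3}}\ \ge\ \frac13\Big(\frac\delta3\Big)^{4/3}.$$

The orbit is non-increasing, so it contains at most $\lfloor3(3/\delta)^{4/3}u_0^{1/3}\rfloor=J$ slow points. Therefore $\psi^{\circ j}(u_0)\le\delta^{j-J}u_0$. Substituting this into (13) finishes the proof. ∎

## B Proofs of the Main Results

### B.1 Proof of Proposition 3.1

**The losses.** Let

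$$F(w)=\frac{w_2^2}{1-w_1}+5|w_2|^3,\qquad A(w)=72\Big(\|w\|^2-\frac1{16}\Big).$$

On the disc $\|w\|\le\frac12$, the function $F$ is convex, has a Lipschitz Hessian, and satisfies $\frac23w_2^2\le F\le2$. Define $f_1=A\sqcup F$ on this disc and $f_1=A-\frac12$ outside it. The two formulas agree for $\frac13\le\|w\|\le\frac12$, where $A\ge\frac72$.

Thus $f_1$ is convex with a Lipschitz Hessian. It satisfies $f_1\ge\frac23w_2^2$ everywhere and equals $F$ for $\|w\|\le\frac14$. Put $f_2(w_1,w_2)=f_1(w_2,w_1)$. Then $\mathbf H_1=\operatorname{diag}(0,2)$ and $\mathbf H_2=\operatorname{diag}(2,0)$. All three assumptions hold, and $\rho=\frac12$.

**One step.** Suppose $f_1$ is sampled at a point $w$ near $0$. If $w_2=0$, the iterate does not move. Since $F$ is even in $w_2$, we may otherwise assume $\eta:=w_2>0$. Put $p=1/(1-w_1)$ and write $h=\eta\,(s,v-1)$. Direct expansion gives

$$\frac{q(h)}{\eta^3}=\frac p\eta\,(v+p\eta s)^2-p^2s+5(1-3v+3v^2). \tag{14}$$

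Below, $o(1)$ refers to $w\to0$. For $v=0$, the equation $q=0$ reads $p^3\eta s^2-p^2s+5=0$, which has a root $s=5+o(1)$. So (1) is feasible, and each of its minimizers satisfies

$$s^2+(v-1)^2\le26+o(1).$$

In particular $s$ is bounded. Since $1-3v+3v^2>0$, equation (14) gives $(v+p\eta s)^2\le p\eta s$, so $v=o(1)$. Dropping the square in (14) gives $s\ge5-o(1)$, while the norm bound gives $s\le5+o(1)$. The next iterate is therefore

$$w^+=(w_1+5|w_2|,\ 0)+o(|w_2|).$$

**Instability.** Let $\Phi(w)=w_1+w_2$. On a small enough disc $U$ around $0$, sampling $f_1$ raises $\Phi$ by at least $3|w_2|$. By symmetry, sampling $f_2$ raises it by at least $3|w_1|$.

Call an iteration *large* if it samples $f_1$ when $|w_2|\ge|w_1|$, or $f_2$ when $|w_1|>|w_2|$. Each iteration is large with conditional probability $\frac12$, so almost surely infinitely many are. At a large iteration in $U$,

$$\Phi(w^+)\ge\Phi(w)+3\|w\|_\infty\ge\max\big\{\|w\|_\infty,\ \tfrac52\Phi(w)\big\}.$$

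If the iterates stayed in $U\setminus\{0\}$ from some time on, $\Phi$ would become positive and then tend to infinity. This is impossible because $U$ is bounded, which proves the second claim. If $\Phi(w^0)>0$, the iterates cannot reach $0$ before leaving $U$, which proves the first. ∎

### B.2 Proof of Lemma 3.2

Part (a) follows from the definitions and $Mr^3\le q(h)\le q(0)$. Part (b) follows from (11) and $q(h)=Mr^3+\tau r^2$. If $r=0$, then $f_i(w^t)=0$ and the iterate does not move, so (c) and (d) are trivial. Assume $r>0$.

For SP2C, set $\mathcal K=\mathbb R^d$, $\mathbf T=\mathbf Q$ and $\tilde h=h$, so that (6) holds for both methods. Let $\zeta=g+(\mathbf Q+\lambda\mathbf I)\tilde h$. We first show that

$$\|\zeta\|\le\tau r/2. \tag{15}$$

For SP2C, or if $g=0$, we have $\zeta=0$. Otherwise put $\mathbf B=\mathbf T+\lambda\mathbf I$ and $\Lambda=\lambda+\|\mathbf T\|$, which is positive by (6). With $C_k$ the Chebyshev polynomial of degree $k$, define

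$$p_0(x)=\frac{\Lambda\,\big(1-C_k(1-2x/\Lambda)\big)}{2k^2x},\qquad p(x)=\Big(1-\frac x\Lambda\Big)p_0(x).$$

For $x=\Lambda\sin^2\vartheta$ we have $p_0(x)=\big(\sin k\vartheta/(k\sin\vartheta)\big)^2$. So $p$ is a polynomial of degree $k$ with $p(0)=1$. On $[0,\Lambda]$ we have $0\le p\le1$ and $xp_0(x)\le\Lambda/k^2$. Every eigenvalue $x$ of $\mathbf B$ lies in $[0,\Lambda]$ and satisfies $\Lambda-x\le2\|\mathbf T\|$. Hence

$$\|\mathbf Bp(\mathbf B)\|\le2\|\mathbf T\|/k^2=\tau/2.$$

Let $u=h-p(\mathbf B)h$, so $\|u\|\le r$. Since $p(0)=1$ and $\mathbf Bh=-g$, the vector $u$ lies in $\operatorname{span}\{g,\dots,\mathbf Q^{k-1}g\}$. Thus $\mathbf Qu=\mathbf Tu$, and

$$g+(\mathbf Q+\lambda\mathbf I)u=-\mathbf Bp(\mathbf B)h.$$

As $u$ is feasible in (7), this proves (15).

By (6), $h$ minimizes $q+\frac\lambda2\|\cdot\|^2$ over $\mathcal K$, and $\lambda\|h\|^2=\lambda r^2$. So $q(\tilde h)\ge q(h)+\frac\lambda2(r^2-\|\tilde h\|^2)$. Using $\nabla q(\tilde h)=\zeta-\lambda\tilde h$ and (15),

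$$\begin{aligned}q(\tilde h)-\langle\nabla q(\tilde h),\tilde h\rangle-r\|\nabla q(\tilde h)\|&\ge q(\tilde h)+\lambda\|\tilde h\|^2-\lambda r\|\tilde h\|-2r\|\zeta\|\\&\ge q(h)+\tfrac\lambda2(r-\|\tilde h\|)^2-\tau r^2\\&\ge Mr^3.\end{aligned}$$

By (11) and (12), $\ell(w^t)-r\|\nabla f_i(y)\|\ge(1-\frac13-\frac12)Mr^3$. This is (c).

For (d), part (c) gives

$$\langle\nabla f_i(y),w^t-z\rangle=\ell(w^t)-\ell(z)>r\|\nabla f_i(y)\|.$$

In particular $\nabla f_i(y)\ne0$. Expanding the square in (4) yields $\|w^{t+1}-z\|^2\le\|w^t-z\|^2-2r^2+r^2$. ∎

### B.3 Proof of Theorems 4.3 and 4.4

Let $e=w^t-w^*$ and $u_t=\|e\|^2$. Assumption 4.1 says that $\ell(w^*)\le0$. By Lemma 3.2(d),

$$u_{t+1}\le u_t-r^2.$$

Hence $r\le\|e\|\le R$, and $v=e+h$ satisfies $\|v\|\le2\|e\|\le2R$. In both applications of Lemma A.1 below we set $x_t=1$ when $e=0$.

**Proof of (9) and Theorem 4.4.** Put $b=7M/(3\mu)$. Let $\alpha_i=0$ for SP2C and $\alpha_i=3\sqrt{\kappa_i}/k$ for SP2C⁺. Since $\|\mathbf T\|\le L_i$, we have $2\tau/\mu_i\le\alpha_i^2$. Assumption 4.2 and Lemma 3.2(b) give $\|\mathbf P_iv\|^2\le br^3+\alpha_i^2r^2$, and therefore

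$$\|\mathbf P_ie\|\le\|\mathbf P_iv\|+r\le(1+\alpha_i)\big(r+\sqrt b\,r^{3/2}\big).$$

Apply Lemma A.1 with $x_t=\|\mathbf P_ie\|/\big((1+\alpha_i)\|e\|\big)$. The conditional mean of $x_t^2$ is at least the smallest eigenvalue of $\frac1n\sum_i(1+\alpha_i)^{-2}\mathbf P_i$. This is $1-\rho$ for SP2C and $1-\rho_k$ for SP2C⁺. Finally, $9b\sqrt{u_0}\le21\chi$ and $3\cdot21^{2/3}<23$.

**Proof of (8).** The claim is trivial if $\rho=1$, so assume $\rho<1$. Choose $\nu>0$ with $\mathbf H_i\succeq\nu\mathbf P_i$ for all $i$. By Assumption 4.1, $s\mapsto f_i(w^*+sv)/s$ is non-decreasing for $s>0$. So for $\theta\in(0,1]$, Taylor expansion at $w^*$ gives

$$f_i(w^*+v)\ \ge\ \frac{f_i(w^*+\theta v)}\theta\ \ge\ \frac{\theta\nu}2\|\mathbf P_iv\|^2-\frac{M\theta^2}6\|v\|^3.$$

Combining this with Lemma 3.2(b) and $\|v\|^3\le8R\|e\|^2$,

$$\|\mathbf P_iv\|^2\le\frac{7M}{3\theta\nu}\,r^3+\frac{8MR\theta}{3\nu}\,\|e\|^2.$$

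Fix $\eta\in(0,\sqrt{1-\rho})$. Choose $\theta$ so that the last coefficient is at most $\eta^2$, and put $b=7M/(3\theta\nu)$. Then

$$\|\mathbf P_ie\|-\eta\|e\|\le r+\sqrt b\,r^{3/2}.$$

Let $x_t=\max\{\|\mathbf P_ie\|/\|e\|-\eta,\,0\}$. By Minkowski's inequality, the conditional mean of $x_t^2$ is at least $(\sqrt{1-\rho}-\eta)^2$. Lemma A.1 then bounds the left-hand side of (8) by $1-(1-\delta)(\sqrt{1-\rho}-\eta)^2$. Let $\delta$ and $\eta$ tend to zero. ∎

### B.4 Proof of Theorem 4.5

Consider a step from $w$ to $w^+$, where $\|w-w^*\|\le\Delta$. Let $z$ be a nearest point of $S$ to $w$, and put $e=w-z$ and $D=\|e\|\le\Delta$. Every $f_i$ has zero value and zero gradient at $z$. If $D=0$ the iterate does not move, so assume $D>0$. Below, $o(1)$ tends to zero with $\Delta$, uniformly in $w$ and $i$.

**Step 1: non-negativity replaces star-convexity.** By Lemma 3.2(a), $r=o(1)$. Let $\varphi(s)=f_i(z+s(y-z))$. The third derivative of $f_i$ is continuous at $w^*$, and $\|y-z\|\le D+r$. So, with errors of size $o(1)(D+r)^3$,

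$$\ell(z)=\varphi(1)-\varphi'(1)\approx-\tfrac12\varphi''(0)-\tfrac13\varphi'''(0),\qquad\varphi(2)\approx2\varphi''(0)+\tfrac43\varphi'''(0).$$

Thus $\ell(z)=-\frac14\varphi(2)+o(1)(D+r)^3$. Since $\varphi(2)\ge0$, there is a positive $\eta=o(1)$ with

$$\ell(z)\le\tfrac M6\eta^3(D+r)^3.$$

Take $\Delta$ small enough that $\eta\le\frac12$. If $r>\eta(D+r)$, then Lemma 3.2(d) gives $\|w^+-z\|^2\le D^2-r^2$. Otherwise $r\le2\eta D$, and $\|w^+-z\|^2\le(D+r)^2\le D^2-r^2+8\eta D^2$. In both cases,

$$r\le D,\qquad\operatorname{dist}(w^+,S)^2\le D^2-r^2+o(1)D^2. \tag{16}$$

**Step 2: the radius is large.** For $\|v\|\le2D$, the segment from $z$ to $z+v$ lies within $4\Delta$ of $w^*$. Hence

$$\big|f_i(z+v)-\tfrac12\langle\mathbf H_iv,v\rangle\big|\le8M\Delta D^2. \tag{17}$$

Suppose $\mathbf H_i\neq0$, and let $\nu_i$ be its smallest non-zero eigenvalue. Taking $v=e+h$ in (17) and using Lemma 3.2(b),

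$$\tfrac{\nu_i}2\|\mathbf P_i(e+h)\|^2\le\tau r^2+o(1)D^2.$$

Define $\alpha_i$ as in Section B.3. For SP2C⁺ we have $\|\mathbf T\|\le\|\mathbf H_i\|+M\Delta$, so for both methods $2\tau/\nu_i\le\alpha_i^2$ when $\Delta$ is small. It follows that $\|\mathbf P_ie\|\le(1+\alpha_i)r+o(1)D$, and so

$$r^2\ge(1+\alpha_i)^{-2}\|\mathbf P_ie\|^2-o(1)D^2. \tag{18}$$

If $\mathbf H_i=0$, then (18) holds trivially with $\alpha_i=0$.

**Step 3: the error is almost orthogonal to the common kernel.** Write $e=e_0+e_1$, with $e_0\in\bigcap_i\ker\mathbf H_i$ and $e_1$ orthogonal to this subspace. By (17), $f(z+e_0)=o(1)D^2$. The growth condition then gives $\operatorname{dist}(z+e_0,S)=o(1)D$. Therefore

$$D=\operatorname{dist}(w,S)\le\|e_1\|+o(1)D.$$

The matrix $\frac1n\sum_i(1+\alpha_i)^{-2}\mathbf P_i$ has kernel $\bigcap_i\ker\mathbf H_i$. Averaging (18) over $i$ thus gives $\mathbb E_ir^2\ge(1-\rho_+-o(1))D^2$. By (16), for small enough $\Delta$,

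$$\mathbb E_i\operatorname{dist}(w^+,S)^2\le\bar\rho D^2,\qquad\|w^+-w\|\le D. \tag{19}$$

**Step 4: staying in the ball.** Let $D_t=\operatorname{dist}(w^t,S)$, and let $E_t$ be the event that $w^0,\dots,w^t$ all lie within $\Delta$ of $w^*$. By (19) and induction, $\mathbb E[\mathbf 1_{E_t}D_t^2]\le\bar\rho^{\,t}D_0^2$. Since $E\subseteq E_t$, this gives the stated rate.

The variable $Z=\sum_t\mathbf 1_{E_t}D_t$ has mean at most $D_0/(1-\sqrt{\bar\rho})$. By (19), it bounds the length of the path up to and including the exit step. An exit therefore requires $Z\ge\Delta/2$, and Markov's inequality gives the bound on $\mathbb P(E)$. On $E$, almost surely the path has finite length and $D_t\to0$, so the iterates converge to a point of $S$. ∎

### B.5 Proof of Theorem 5.1

Rescaling the variable and the losses leaves $\chi$ and $\rho$ unchanged. So we assume $\mu=2$ and $R=\sqrt2$, which gives $\chi=M/\sqrt2$.

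**The random instance.** Let $G=6(3m+2)$, and let $N\ge1$ be a real number chosen below. Choose $n$ so that $n_0=(1-\rho)n$ is an integer with $n_0\ge2N^2$. Set $f_i=0$ for $i>n_0$.

Draw $\theta$ and $\xi_{ij}$, for $i\le n_0$ and $j\le m$, independently from $\mathcal N(0,\mathbf I/d)$. Put $z_{ij}=\theta+\sqrt N\xi_{ij}$ and $W(w)=1+\|w\|^2$. For $i\le n_0$ define

$$F_{i0}(w)=\|w-\theta\|^2,\qquad A_{ij}(w)=(3j+2)W(w)-G\langle z_{ij},w\rangle,$$

$$F_{ij}=A_{ij}\sqcup F_{i,j-1},\qquad f_i=F_{im}.$$

These losses are smooth and convex, and $f_i\ge F_{i0}$. Let $V$ be the event that

$$\|\theta\|^2\le2,\qquad\langle z_{ij},\theta\rangle>\tfrac12,\qquad\|z_{ij}\|\le2\sqrt N\qquad\text{for all }i,j.$$

By the law of large numbers, $\mathbb P(V)\to1$ as $d\to\infty$.

**A masking property.** On $V$, the following holds for $i\le n_0$, $j\le m$ and every $w$:

$$G|\langle z_{il},w\rangle|<W(w)\ \text{ for all }l\le j\quad\Longrightarrow\quad F_{ij}=A_{ij}-\tfrac12\ \text{ near }w. \tag{20}$$

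Indeed, at $w$ we have $F_{i0}\le(1+\|\theta\|^2)W\le3W$, and $A_{il}\le3jW$ for $l<j$. Hence $F_{i,j-1}\le3jW$, while $A_{ij}>(3j+1)W\ge F_{i,j-1}+1$. This strict inequality persists near $w$.

**The instance is admissible on $V$.** We have $A_{ij}(\theta)<3(3m+2)-G/2=0$. So $f_i=F_{i0}$ near $\theta$ for $i\le n_0$. Thus $w^*=\theta$ is an interpolating solution with $\|w^*\|\le R$. Also $\frac1n\sum_i\mathbf P_i=(1-\rho)\mathbf I$, and Assumptions 4.1 and 4.2 hold with $\mu=2$.

It remains to bound the third derivative. For $\|w\|\ge2G\sqrt N$, (20) shows that $f_i$ is locally quadratic. For smaller $w$, write $f_i=\Psi(F_{i0},A_{i1},\dots,A_{im})$. Here $\Psi$ depends only on $m$ and has bounded derivatives of orders one to three. Its arguments are quadratics with gradients of norm $O(\sqrt N)$ and Hessians of norm $O(1)$, with constants depending only on $m$. The chain rule gives

$$\|\nabla^3f_i\|\le K_mN^{3/2}$$

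for a constant $K_m$.

Define $c_m=(\sqrt2/K_m)^{2/3}/(2mG^2)$ and $J=c_m\chi^{2/3}$. Let $B_T$ be the number of *informative* rounds, meaning those with $i\le n_0$. It has the binomial law in the statement.

If $M<K_m$, then $J<1$, and we use a simpler instance. Take $f_i=\|w-\theta\|^2$ for $i\le n_0$, with $\theta$ one of two opposite vectors of norm $R$. When $B_T=0$ the output does not depend on the sign, so one of the signs gives error at least $R^2\,\mathbb P(B_T=0)$.

From now on assume $M\ge K_m$ and take $N=(M/K_m)^{2/3}$. Then Assumption 1.1 holds on $V$, and $J=N/(2mG^2)$.

**Each query reveals at most one vector.** Let $E$ be the event that $B_T\le J$ and no index $i\le n_0$ is drawn twice. Since $J^2/n_0\le\frac12$, we have $\mathbb P(E)\ge\frac12\mathbb P(B_T\le J)$. Condition on an index sequence in $E$ and on the internal randomness of the method.

Consider a simulated run. In an informative round with index $i$, its $l$-th query is answered using the function obtained from $f_i$ by replacing $F_{ij}$ with $A_{ij}-\frac12$, where $j=m+1-l$. This answer depends only on the query and on $z_{ij},\dots,z_{im}$.

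List the vectors in the order they are first used, as $z^1,\dots,z^K$. Here $K=mB_T\le N/(2G^2)$. In the simulation, the $s$-th informative query $x^s$ is a function of $z^1,\dots,z^{s-1}$, and the output $\tilde w$ is a function of $z^1,\dots,z^K$. By (20) and induction on $s$, the true and simulated runs coincide if $V$ holds and

$$G|\langle z^{s'},x^s\rangle|<W(x^s)\qquad\text{for all }s\le s'\le K. \tag{21}$$

Given $z^1,\dots,z^s$, the law of $\theta$ is

$$\mathcal N\Big(\theta_s,\ \frac N{N+s}\cdot\frac{\mathbf I}d\Big),\qquad\theta_s=\frac1{N+s}\sum_{l\le s}z^l.$$

Unconditionally, $\theta_s\sim\mathcal N\big(0,\frac s{N+s}\mathbf I/d\big)$. Since $s/(N+s)\le1/(2G^2)$, we have $\|\theta_s\|\le1/G$ with probability $1-O(1/d)$.

Given $z^1,\dots,z^{s-1}$, each $z^{s'}-\theta_{s-1}$ with $s'\ge s$ is a centred Gaussian with covariance at most $(N+1)\mathbf I/d$. By Chebyshev's inequality,

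$$\mathbb P\Big(|\langle z^{s'}-\theta_{s-1},x^s\rangle|>\frac{\|x^s\|}{2G}\Big)\le\frac{4G^2(N+1)}d.$$

Outside these exceptional events, $G|\langle z^{s'},x^s\rangle|\le\frac32\|x^s\|<W(x^s)$, which is (21).

**The output is far from $\theta$.** Given $z^1,\dots,z^K$, the vector $\theta-\theta_K$ is an isotropic centred Gaussian with covariance at least $\frac23\mathbf I/d$. Project it onto a hyperplane orthogonal to $\tilde w-\theta_K$. This shows that $\|\tilde w-\theta\|^2\ge\frac12$ with probability $1-O(1/d)$.

All the failure probabilities, including that of $V$, have bounds that depend only on $m,N,n_0,d$ and vanish as $d\to\infty$. Choose $d$ so that their sum is at most $\frac12$. Removing the conditioning gives

$$\mathbb E\big[\mathbf 1_V\|\hat w-\theta\|^2\big]\ \ge\ \tfrac14\,\mathbb P(E)\ \ge\ \tfrac18\,\mathbb P(B_T\le J).$$

Hence some fixed instance in $V$ has expected error at least $\frac18\mathbb P(B_T\le J)$. Since $R^2=2$, this is the claimed bound. ∎

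### B.6 Proof of Corollary 5.2

The upper bound is (10). For the lower bound, suppose $T$ rounds suffice. Theorem 5.1 gives

$$\mathbb P(B_T\le c_m\chi^{2/3})\le16\varepsilon\le\tfrac12.$$

By Markov's inequality, $(1-\rho)T\ge\frac12c_m\chi^{2/3}$. Since $\rho\ge\frac12$, we also have

$$e^{-2(1-\rho)T}\le\rho^T=\mathbb P(B_T=0)\le16\varepsilon.$$

Therefore $(1-\rho)T\ge\frac12\log\frac1{16\varepsilon}\ge\frac1{10}\log\frac1\varepsilon$. Averaging the two lower bounds on $(1-\rho)T$ gives the claim. ∎
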